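\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\s}{{\bf s}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\stat}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\noindent{\it Proof.} }

\begin{document}

\title{Strong converse and moderate deviations below the nonlocal capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlocal capacity $\D$ of a nonsignaling box is the one-way communication per copy required by an exact classical simulation of many copies. We determine how quickly a simulation fails when less communication is available. Take $N$ copies of any nonlocal box with finite alphabets and a message of $N\D-g$ nats, with $\sqrt N\ll g\ll N$. Let the inputs be independent, with a capacity-achieving distribution for the sender and any positive distribution for the receiver. We prove that the best overlap $F$ with the target satisfies $-(N/g^2)\ln F\to1/(2\Sigma^2)$, where $\Sigma=\sqrt W+\sqrt{W-V}$ and $V$, $W$ are single-copy variances. The same law, with $\Sigma$ minimized over the receiver's distribution, holds for worst-case inputs under a nondegeneracy condition. Without that condition, we obtain an exponential strong converse and a cost $N\D+O(\sqrt N)$ at every fixed error in $(0,1)$. For nonlocal boxes without zero entries, we also show that the entropic cost of exact simulation is $N\D+\frac12\ln N+O(1)$.
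\end{abstract}

\maketitle

\section{Introduction}

Two distant classical devices cannot reproduce all the statistics of entangled systems unless they communicate~\cite{bell}, and the size of the message that they need quantifies nonlocality~\cite{bct,pironio}. Montina and Wolf~\cite{mw} solved this problem for one-way communication in the limit of many copies. They proved that the entropic cost per copy of an exact simulation, the \emph{nonlocal capacity}, equals the least capacity $\D$ of a hidden-variable channel that lists the receiver's answers to all his possible inputs. For $N$ copies, their bounds place the cost between $N\D$ and $N\D+2\ln N+O(1)$. The rates for vanishing error and a fixed input distribution were characterized in Ref.~\cite{yga}, and two-way bounds for specific correlations were recently given in Ref.~\cite{chen}. These rate formulas do not say how well a shorter message can imitate the correlations.

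Much more is known about neighboring problems. For an ordinary channel, where the receiver has no input and the sender has no outcome, the simulation cost is known to second order and in the regime of moderate deviations~\cite{cao}, the exponents are known~\cite{oufkir}, and exact simulation of a nonsingular channel with independent inputs has redundancy $\frac12\ln N$~\cite{sw,fsw,li26}. For the task of winning \emph{all} copies of a game, Suruga~\cite{suruga} proved an exponential strong converse at the optimal communication rate. For lossy compression with side information at the receiver, there are an exponential strong converse~\cite{oohama}, its exact exponent~\cite{watanabe} and a second-order characterization~\cite{zhou}. The simulation of a box differs from the last problem in two respects. The sender produces outcomes, each of which may depend on all her inputs, and the parties must reproduce a whole distribution rather than meet a distortion threshold.

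In this paper, we strengthen the theorem of Montina and Wolf by finding the exact law of decay of the best simulation when the message is $g$ nats short of $N\D$, with $\sqrt N\ll g\ll N$. Theorem~2 gives the law for every finite nonlocal box with independent inputs, the sender's distribution being capacity-achieving and the receiver's positive. Theorem~3 gives it for worst-case inputs under a nondegeneracy condition. In general, the constant is not the dispersion of the hidden-variable channel; for the Tsirelson correlations it is about $7.5$ times larger. Thus, the reduction of a box to a channel, which is exact at first order, fails at this scale. A strong converse for all finite boxes follows. We also find the cost of exact simulation up to an additive constant for nonlocal boxes without zero entries (Theorem~1). Finally, we discuss the relation with channels and work out an example.

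\section{Communication cost of exact and approximate simulations}

All alphabets are finite and logarithms are natural. A \emph{box} is a conditional probability $P(r,s|a,b)$, where Alice has input $a$ and outcome $r$, and Bob has input $b\in\{1,\dots,M\}$ and outcome $s$. Of the two nonsignaling conditions, we only require that $P(r|a)=\sum_sP(r,s|a,b)$ does not depend on $b$.

In a \emph{protocol} for $N$ copies, the parties share a random variable $y$ and may use private randomness. Alice receives $\vec a=(a^1,\dots,a^N)$, outputs $\vec r$ and sends a message $k$. Bob outputs $\vec s$, which may depend arbitrarily on $y$, $k$ and the whole of $\vec b$. Let $Q(\vec r,\vec s|\vec a,\vec b)$ be the generated distribution. The protocol is exact if $Q=P^N$, the product of $N$ copies of $P$. As in Ref.~\cite{mw}, its \emph{entropic cost} is the maximum of $H(K|Y)$ over the distributions of $\vec a$. We denote by ${\cal C}_N$ the infimum of this cost over exact protocols.

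A protocol has \emph{length} $L$ if $k$ takes at most $e^L$ values. Its quality is measured by the \emph{overlap}
\be
F(\vec a,\vec b)=\sum_{\vec r,\vec s}\min\{Q(\vec r,\vec s|\vec a,\vec b),P^N(\vec r,\vec s|\vec a,\vec b)\},
\ee
so that $1-F$ is the error in total variation. Taking suprema over the protocols of length $L$, we define
\be
F_N(L)=\sup\min_{\vec a,\vec b}F(\vec a,\vec b),\qquad
F_N^{p,t}(L)=\sup\sum_{\vec a,\vec b}p^N(\vec a)\,t^N(\vec b)\,F(\vec a,\vec b).
\ee
The second quantity describes a Bell experiment with input distributions $p(a)$ and $t(b)$. Clearly, $F_N\le F_N^{p,t}$.

Let us recall the result of Ref.~\cite{mw}. A hidden-variable box (HV-box) of $P$ is a conditional probability $\rho(r,\s|a)$, with $\s=(s_1,\dots,s_M)$, such that
\be
\sum_{\s:\,s_b=s}\rho(r,\s|a)=P(r,s|a,b).
\ee
The HV-boxes of $P$ form a nonempty polytope ${\cal V}(P)$. Write $\rho_a(\s)=\sum_r\rho(r,\s|a)$. Given $p$, let
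\be
q=\sum_ap(a)\rho_a,\qquad \imath(a,\s)=\ln\frac{\rho_a(\s)}{q(\s)},\qquad I_p(\rho)=\sum_ap(a)D(\rho_a\|q),
\ee
where $D$ is the relative entropy. Put $\D_p(P)=\min_{\rho\in{\cal V}(P)}I_p(\rho)$. Montina and Wolf proved that
\be\label{cap}
\lim_{N\to\infty}\frac{{\cal C}_N}N=\D\equiv\min_{\rho\in{\cal V}(P)}\max_pI_p(\rho).
\ee
By the minimax theorem, $\D=\max_p\D_p(P)$. We call $p$ \emph{capacity-achieving} if $\D_p(P)=\D$, and we then call $\rho\in{\cal V}(P)$ \emph{$p$-minimal} if $I_p(\rho)=\D$. A capacity-achieving $p$ and a minimizer $\rho$ in Eq.~(\ref{cap}) form a \emph{saddle point}. In that case, $\rho$ is $p$-minimal and the optimality conditions for channel capacity~\cite{ck} give
\be\label{kkt}
D(\rho_a\|q)\le\D\quad\text{for all $a$, with equality if $p(a)>0$.}
\ee
We assume throughout that $\D>0$, that is, that $P$ is not local. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the protocol and may change from line to line.

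\section{Refinement of the capacity formula through Bell scores}

Fix a capacity-achieving $p$ and a distribution $t$ with $t(b)>0$ for all $b$. Let $\Omega$ be the set of quadruples $(a,r,b,s)$ with $p(a)P(r,s|a,b)>0$. Let $\cal B$ be the polytope of boxes that have Alice's input in the support of $p$ and vanish outside $\Omega$. The restriction of $P$ to these inputs lies in the relative interior of $\cal B$. For a function $\ell$ on $\Omega$, we write
$\langle\ell,P'\rangle=\sum_\Omega p(a)t(b)\,\ell(a,r,b,s)P'(r,s|a,b)$.

\stat{Definition 1.} A \emph{score} is a real function $\ell$ on $\Omega$ such that
\begin{align}
&\langle\ell,P'\rangle\le\D_p(P')\quad\text{for all }P'\in{\cal B},\label{sc1}\\
&\textstyle\sum_{r,s}\ell(a,r,b,s)P(r,s|a,b)=\D\quad\text{for all $b$ and all $a$ with $p(a)>0$}.\label{sc2}
\end{align}
We set $\ell=-\infty$ outside $\Omega$ and define
\be
\bar\ell(a,r,\s)=\sum_bt(b)\,\ell(a,r,b,s_b),\qquad \hat\ell(a,\s)=\max_r\bar\ell(a,r,\s).
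\ee

Thus, a score is a Bell functional that certifies the full nonlocal capacity of $P$. Given an HV-box $\rho$, expectations refer to the distribution $p(a)t(b)\rho(r,\s|a)$ with $s=s_b$. The following lemma is a form of the convex duality used for quantum channels in Ref.~\cite{mwdual}. It is proved in Appendix~\ref{appA}.

\stat{Lemma 1.} The scores form a nonempty closed convex set, and every affine function supporting $\D_p$ at $P$ equals $\langle\ell,\cdot\rangle$ on $\cal B$ for some score $\ell$. Under condition~(\ref{sc2}), condition~(\ref{sc1}) is equivalent to
\be\label{feas}
\sum_ap(a)\,e^{\hat\ell(a,\s)}\le1\quad\text{for every }\s.
\ee
For every score and every $p$-minimal HV-box, $\bar\ell=\hat\ell=\imath$ almost surely.
\medskip

Let us define
\be
W=\min_{\text{scores }\ell}\Var(\ell),\qquad V=\min_{p\text{-minimal }\rho}\Var(\imath).
\ee
The variance of $\ell$ depends only on $p$, $t$ and $P$. By Lemma~1, $W$ is the minimum of a squared Euclidean distance under the convex constraints~(\ref{sc2}) and~(\ref{feas}), and $V$ is the minimum of the linear function $\E\bar\ell^{\,2}-\D^2$ over a compact convex set. Both minima are attained. Since $\E[\ell|a,r,\s]=\bar\ell=\imath$, every score and every $p$-minimal $\rho$ satisfy
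\be\label{split}
\E[\imath|a]=\D,\qquad {\rm Cov}(\ell,\imath)=\Var(\imath),\qquad \E(\ell-\bar\ell)^2=\Var(\ell)-\Var(\imath).
\ee
In particular $W\ge V$, and we can put
\be
\Sigma(p,t)=\sqrt W+\sqrt{W-V}.
\ee

We begin with exact simulations, where the use of a score is simplest. We call a sequence $T=(\s^1,\dots,\s^N)$ a \emph{table}. Bob \emph{answers from} $T$ if he outputs $s^i_{b^i}$ in the $i$th copy.

\stat{Theorem 1.} Every box satisfies ${\cal C}_N\le N\D+\frac12\ln N+O(1)$. If $\D>0$ and all entries of $P$ are positive, then
\be
{\cal C}_N=N\D+\tfrac12\ln N+O(1).
\ee
\pf Take a saddle point $(p,\rho)$ and let ${\cal I}=\sum_i\imath(a^i,\s^i)$. We use the Poisson functional representation~\cite{lg,la} with reference distribution $q^N$. For every $\vec a$, it lets Alice select a positive integer $k$ that, together with the shared randomness, determines a table $T$ with distribution $\prod_i\rho_{a^i}$, and it guarantees $\E[k|\vec a,T]\le1+e^{\cal I}$. Alice draws each $r^i$ from $\rho(r|a^i,\s^i)$ and Bob answers from $T$. This protocol is exact.

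Let $\psi(x)=x+|x-N\D|/\sqrt N$, which is nondecreasing and $2$-Lipschitz. Grouping the integers by $\lfloor\ln k\rfloor$ gives $\sum_ke^{-\psi(\ln k)}\le C\sqrt N$. Hence, for every input distribution,
$$
H(K|Y)\le H(K)\le\E\,\psi(\ln k)+\tfrac12\ln N+C.
$$
For fixed $\vec a$, we have $\E(\ln k-{\cal I})^+\le\E[ke^{-\cal I}]\le2$. Furthermore, $\cal I$ has variance $O(N)$ and, by Eq.~(\ref{kkt}), mean $m\le N\D$. Thus, $\E\,\psi(\ln k)\le\E\,\psi({\cal I})+4\le\psi(m)+C\le N\D+C$, which proves the upper bound.

For the lower bound, fix a score $\ell$ and an exact protocol, and draw $\vec a$ from $p^N$. We include all private randomness in $y$, which does not increase $H(K|Y)$. Let $s_b^i$ be Bob's $i$th outcome on the input $(b,\dots,b)$. This defines a table that depends only on $(y,k)$. We have
$$
G\equiv\sum_i\hat\ell(a^i,\s^i)\ge\sum_bt(b)\sum_i\ell(a^i,r^i,b,s^i_b).
$$
By exactness, each inner sum consists of $N$ independent bounded terms of mean $\D$. Hence $\E G\ge N\D$ and $\Pr(G<N\D/2)=O(1/N)$. Call $(y,k)$ \emph{rich} if $\sum_i\max_a\hat\ell(a,\s^i)\ge N\D/2$. The pair is rich with probability $1-O(1/N)$.

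Fix $(y,k)$ and its table, and regard $G$ as a function of an arbitrary $\vec a$. Equation~(\ref{feas}) gives $\sum_{\vec a}p^N(\vec a)e^G\le1$, so Jensen's inequality yields $\E[G|y,k]\le-\ln\Pr(k|y)$. If the pair is rich, at least $cN$ of the functions $\hat\ell(\cdot,\s^i)$ take a positive value. On the support of $p$ they are finite, because $P$ is positive, and nonconstant, by Eq.~(\ref{feas}). Therefore, $G$ has variance at least $cN$ under the product distribution $\nu\propto p^Ne^G$. By the Berry--Esseen theorem, $G$ lies in any given unit interval with $\nu$-probability at most $C/\sqrt N$. As $p^N\le e^{-G}\nu$, summing over intervals gives $p^N(G\ge x)\le Ce^{-x}/\sqrt N$ for all $x$. Dividing by $\Pr(k|y)$ and integrating the tail, we obtain
$$
\E[G|y,k]\le-\ln\Pr(k|y)-\tfrac12\ln N+C
$$
for rich pairs. Averaging over $(y,k)$ completes the proof. $\square$
\medskip

Positivity cannot simply be dropped, since the Popescu--Rohrlich box has ${\cal C}_N=N\ln2$.

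We now turn to protocols of fixed length. To build them, we use the following finite case of the Poisson matching lemma of Li and Anantharam~\cite{la}.

\stat{Lemma 2.} Let $\rho(r,\s|a)$ and $q_b(\s)$ be any conditional probabilities and let $L\ge0$. There is a protocol of length $L$ in which Alice generates $(\vec r,T)$ according to $\prod_i\rho(r^i,\s^i|a^i)$ and Bob answers from a guess of $T$. Given the inputs and $(\vec r,T)$, the guess is correct with probability at least
\be
(1+2e^{{\cal I}-L})^{-1},\qquad {\cal I}=\sum_i\ln[\rho_{a^i}(\s^i)/q_{b^i}(\s^i)].
\ee
\pf Let $m=\lfloor e^L\rfloor\ge e^L/2$, $A(T)=\prod_i\rho_{a^i}(\s^i)$ and $B(T)=\prod_iq_{b^i}(\s^i)$. The parties share independent exponential variables $\xi_{T,k}$ of mean one, with $1\le k\le m$. Alice picks the pair minimizing $\xi_{T,k}/A(T)$, so that $T$ has distribution $A$. She sends $k$ and draws $\vec r$ privately given $\vec a$ and $T$. Bob picks the $T'$ minimizing $\xi_{T',k}/B(T')$. Suppose that $A(T)B(T)>0$. Both parties pick $T$, with message $k$, if every other $\xi_{T',k'}$ exceeds $\xi_{T,k}[A(T')/A(T)+\delta_{k,k'}B(T')/B(T)]$. This has probability at least $[m/A(T)+1/B(T)]^{-1}$. Summing over $k$ and dividing by $A(T)$ gives the claim. $\square$
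\medskip

For the converse, we would like to extract a table from Bob's strategy. Querying him on constant inputs no longer works, because an approximate protocol may fail on almost every $\vec b$. Nor can we assume that he treats the copies separately, since joint strategies can be strictly better in parallel Bell tests~\cite{bchkp}. The next lemma overcomes this difficulty. The \emph{type} of a sequence is its empirical distribution, and $\|\cdot\|$ is the $1$-norm.

\stat{Lemma 3.} Let $\ell$ be a score of variance $W$ and let $v>W-V$. There is a $\zeta>0$ with the following property. Let $\cal A$ be the event that all quadruples $(a^i,r^i,b^i,s^i)$ lie in $\Omega$, that their type $\tau$ satisfies $\|\tau-ptP\|\le\zeta$, and that
\be
\Lambda\equiv\sum_i\ell(a^i,r^i,b^i,s^i)\ge L+x.
\ee
If $x/\sqrt N\to\infty$ and $x/N\to0$, then, uniformly over all protocols of length $L\le N\D$ with inputs drawn from $p^Nt^N$,
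\be
\Pr({\cal A})\le\exp\left[-(1-o(1))\frac{x^2}{2Nv}\right].
\ee

The idea is to query Bob repeatedly on fresh random inputs and to copy some of his answers into a table. Each query that passes the test moves the score of the table a fixed fraction of the way toward $L+x$, apart from a sampling noise of variance at most $Nv$. If the test is passed much more often than the noise approaches $x$, a few queries produce a table with a score well above $L$, which Eq.~(\ref{feas}) makes very unlikely. The proof is in Appendix~\ref{appB}. We can now state the main theorem, with the convention $1/0=\infty$.

\stat{Theorem 2.} Let $P$ be any box with $\D>0$, let $p$ be capacity-achieving and let $t$ be positive. If $g/\sqrt N\to\infty$ and $g/N\to0$, then
\be\label{main}
-\frac N{g^2}\ln F_N^{p,t}(N\D-g)\longrightarrow\frac1{2\left(\sqrt W+\sqrt{W-V}\right)^2}.
\ee
\pf Take $v>W-V$ and $v'>W$. Apply Lemma~3 with $L=N\D-g$ and $x=g\sqrt v/(\sqrt v+\sqrt{v'})$. The average overlap is at most the probability of $\cal A$ under the protocol plus the probability of its complement under $P^N$. Under $P^N$, all quadruples lie in $\Omega$, and the condition on the type fails with probability at most $Ce^{-cN}$. Moreover, $\Lambda$ is a sum of independent bounded terms with mean $N\D$ and variance $NW$. Bernstein's inequality gives, for large $N$,
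$$
\Pr[\Lambda<N\D-(g-x)]\le\exp[-(g-x)^2/(2Nv')].
$$
Since $x^2/v=(g-x)^2/v'=g^2/(\sqrt v+\sqrt{v'})^2$, the lower limit of the left-hand side of Eq.~(\ref{main}) is at least $1/[2(\sqrt v+\sqrt{v'})^2]$. Now let $v\to W-V$ and $v'\to W$. Protocols that attain this bound are constructed in Appendix~\ref{appC}, by applying Lemma~2 to an HV-box of a slightly less nonlocal box. $\square$
\medskip

Since $F_N\le F_N^{p,t}$, the converse part holds for worst-case inputs and every box. To match it, we must also handle correlated inputs of the two parties.

\stat{Definition 2.} A box is \emph{regular} if it has a saddle point $(p,\rho)$ such that $\Var(\imath)=V$ and the distributions $\rho_a$ attaining equality in Eq.~(\ref{kkt}) are linearly independent. We then put $\Sigma_*=\inf_t\Sigma(p,t)$, the infimum being over positive $t$.

\stat{Theorem 3.} Let $P$ be a regular box with $\D>0$. If $g/\sqrt N\to\infty$ and $g/N\to0$, then
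\be
-\frac N{g^2}\ln F_N(N\D-g)\longrightarrow\frac1{2\Sigma_*^2}.
\ee
\pf Theorem~2, applied to every $t$, bounds the lower limit. The matching protocols are given in Appendix~\ref{appD}. $\square$

\section{Relationship with the nonlocal capacity and with channels}

Theorem~2 shows that $\D$ remains the cost per copy of a fixed-length simulation under any error short of one. Let $L_N(\epsilon)$ and ${\cal C}_N(\epsilon)$ be the infima of the length and of the entropic cost over the protocols whose error is at most $\epsilon$ on every input.

\stat{Corollary 1.} For every box with $\D>0$, the following statements hold.
\begin{enumerate}
\item If $0\le R<\D$, there is a $c>0$ such that $F_N(NR)\le e^{-cN}$ for large $N$.
\item If $0<\epsilon<1$, then $L_N(\epsilon)=N\D+O(\sqrt N)$.
\item If $0\le\epsilon<1$, then ${\cal C}_N(\epsilon)/N\to(1-\epsilon)\D$.
\end{enumerate}
\pf Theorem~2 holds along every admissible sequence of pairs $(N,g)$. Hence there are constants such that $F_N^{p,t}(N\D-g)\le e^{-cg^2/N}$ whenever $C\sqrt N\le g\le N/C$. Together with monotonicity in $L$, this gives the first statement, also for $F_N^{p,t}$, and the lower bound in the second. The upper bound follows from Lemma~2 with a saddle point and $q_b=q$, by Eq.~(\ref{kkt}) and Chebyshev's inequality.

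For the third statement, draw the inputs from $p^Nt^N$ and let $0<R<\D$. For each $y$, at most $e^{NR}$ messages have $\Pr(k|y)\ge e^{-NR}$. Replacing all other messages by one symbol gives a protocol whose average overlap is $o(1)$. Thus, the replacement occurs with probability at least $1-\epsilon-o(1)$, and $H(K|Y)\ge(1-\epsilon-o(1))NR$. Conversely, the parties can run the protocol of Theorem~1 with probability $1-\epsilon$, as decided by $y$, and send nothing otherwise. $\square$
\medskip

The case $\epsilon=0$ of the third statement is Eq.~(\ref{cap}). In the same way, Theorem~3 gives the following sharp constants.

\stat{Corollary 2.} Let $P$ be regular, with $\D>0$ and $\Sigma_*>0$. The lower and upper limits, as $N\to\infty$, of $-N^{-1}\ln F_N(NR)$ are both asymptotic to $(\D-R)^2/(2\Sigma_*^2)$ as $R\uparrow\D$. Those of $[N\D-L_N(\epsilon)]/\sqrt N$ are both asymptotic to $\Sigma_*\sqrt{-2\ln(1-\epsilon)}$ as $\epsilon\uparrow1$.
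\pf For every $\eta>0$, Theorem~3 provides a $C$ such that $-\ln F_N(N\D-g)$ is within a factor $1\pm\eta$ of $g^2/(2N\Sigma_*^2)$ for $C\sqrt N\le g\le N/C$. Take $g$ proportional to $N$ and to $\sqrt N$, respectively. $\square$
\medskip

As we used only one nonsignaling condition, all results apply to prepare-and-measure processes $P(s|a,b)$, in which Alice has no outcome. If also $M=1$, the box is an ordinary channel. Then $\ell=\bar\ell=\imath$, so $\Sigma^2=W=V$, in agreement with the moderate deviations of channel simulation~\cite{cao}. In general, $\Sigma^2\ge V$, with equality only if $W=V$. By Eq.~(\ref{split}), the difference $W-V$ is the noise caused by Bob reading only one entry of each $\s^i$. Alice must pay for a fluctuation of $\imath$ with communication, whereas a fluctuation of this noise is free.

\section{Numerical example}

Let all variables be bits, and let $P(r,s|a,b)$ equal $w/2$ if $r\oplus s=ab$ (a win) and $(1-w)/2$ otherwise, with $3/4<w<1$. Put $\chi=2-2w$ and $\beta=\ln[(1-\chi)/\chi]$. Consider the HV-box that draws $r$ uniformly, sets $s_b=r\oplus ab$, and with probability $\chi$ flips one of the two entries, chosen uniformly. Its channel is a binary symmetric channel from $a$ to $s_0\oplus s_1$ with crossover probability $\chi$, together with an independent bit. Every HV-box of $P$ has $\Pr(s_0\oplus s_1\ne a)\le\chi$. By Fano's inequality, our HV-box and the uniform $p$ form a saddle point, and
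$$
\D=\ln2+\chi\ln\chi+(1-\chi)\ln(1-\chi).
$$

For uniform $t$, let $\ell=\D+2\beta(1_{\rm win}-w)$. For each $\s$, the function $\hat\ell(\cdot,\s)$ takes the two values $\ln(2-2\chi)$ and $\ln(2\chi)$. Thus, Eq.~(\ref{feas}) holds and $\ell$ is a score. By Lemma~1, $\imath$ takes these two values, with mean $\D$, for every $p$-minimal HV-box. Hence $V=\beta^2\chi(1-\chi)$ and the box is regular.

For any positive $t$ and any score, the identity $\bar\ell=\imath$ forces the winning and losing values of $\ell(a,r,b,\cdot)$ to differ by $\beta/t(b)$. Therefore, $\Var(\ell)\ge\beta^2w(1-w)\sum_b1/t(b)\ge\beta^2\chi(2-\chi)$, and the score above attains this value. We conclude that
\be
\Sigma_*=\beta\sqrt\chi\left(1+\sqrt{2-\chi}\right).
\ee
At the Tsirelson point $w=(2+\sqrt2)/4$, we get $\D\simeq0.0884$, $V\simeq0.161$, $W\simeq0.388$ and $\Sigma_*^2\simeq1.21\simeq7.5\,V$.

\section{Conclusions}

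We have shown that the nonlocal capacity is a strong converse rate for every finite nonlocal box. We have found the exact decay of the overlap at deficits between $\sqrt N$ and $N$, for independent inputs with a capacity-achieving distribution on Alice's side and a positive one on Bob's and, if the box is regular, for worst-case inputs. We have also determined the exact-simulation cost of positive nonlocal boxes up to a constant. We have not determined the coefficient of $\sqrt N$ at a fixed error, the decay of the error above the capacity, or the worst-case constant for boxes that are not regular.

\appendix

\section{Proof of Lemma 1}\label{appA}

The function $\D_p$ is finite and convex on $\cal B$, because $I_p$ is convex and the constraints defining an HV-box are linear. Thus, it has a supporting affine function at the relative interior point $P$. As $\langle1,P'\rangle=1$, any such function can be written as $\langle\ell,\cdot\rangle$, with $\langle\ell,P\rangle=\D$. Replacing $\ell$ by $\ell-\E[\ell|a,b]+\D$ does not change this function on $\cal B$ and enforces Eq.~(\ref{sc2}). The set of scores is closed and convex by definition.

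Let $\ell$ be a score and $(p,\rho)$ a saddle point. For a distribution $q'$, put $Z_a(q')=\sum_\s q'(\s)e^{\hat\ell(a,\s)}$, where $p(a)>0$. Jensen's inequality and Eqs.~(\ref{kkt}) and~(\ref{sc2}) give
$$
\ln Z_a(q)\ge\E[\bar\ell|a]-D(\rho_a\|q)=0.
$$
Fix $\s_0$ and let $q'=(1-\theta)q+\theta\delta_{\s_0}$, with $0\le\theta<1$. Define $\rho'$ by $\rho'_a=q'e^{\hat\ell(a,\cdot)}/Z_a(q')$, with $r$ chosen to maximize $\bar\ell$. This is an HV-box of some $P'\in\cal B$, and
$$
\langle\ell,P'\rangle\le I_p(\rho')\le\sum_ap(a)D(\rho'_a\|q')=\langle\ell,P'\rangle-\sum_ap(a)\ln Z_a(q').
$$
Thus, $\sum_ap(a)\ln Z_a(q')\le0$. At $\theta=0$, this forces $Z_a(q)=1$ for every $a$ in the support of $p$. The derivative at $\theta=0$ then gives Eq.~(\ref{feas}) at $\s_0$.

Conversely, assume Eq.~(\ref{feas}). For any HV-box $\rho'$ of any $P'\in\cal B$, with its own information density $\imath$,
$$
\langle\ell,P'\rangle-I_p(\rho')=\E[\bar\ell-\imath]\le\E[\hat\ell-\imath]\le\ln\E\,e^{\hat\ell-\imath}\le0,
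$$
which is Eq.~(\ref{sc1}). For a score and a $p$-minimal HV-box of $P$, the left-hand side vanishes. Equality throughout implies $\bar\ell=\hat\ell=\imath$ almost surely. $\square$

\section{Proof of Lemma 3}\label{appB}

Sampling several questions of one party is a classical device in the parallel repetition of games with independent questions~\cite{feige}. The identity~(\ref{update}) below is akin to the use of a table of past values as a control variate in stochastic optimization~\cite{saga}.

It suffices to treat deterministic protocols, given by functions $k(\vec a)$, $\vec r(\vec a)$ and $\vec s(k,\vec b)$. We add a blank symbol $\bot$ to Bob's alphabet and put $\ell(a,r,b,\bot)=-C_0$ whenever $p(a)P(r|a)>0$. We take $C_0$ so large that $\hat\ell(a,\s)\le0$ if $\s$ contains a blank. Then Eq.~(\ref{feas}) remains valid. A triple $(a,r,\s)$ is \emph{admissible} if $\bar\ell(a,r,\s)$ is finite.

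\emph{Choice of $\zeta$.} For a distribution $\omega$ of triples, let $I(\omega)$ be the mutual information between $a$ and $\s$, and define
$$
u_\omega(a,r,b,s)=t(b)\sum_{\s:\,s_b=s}\omega(a,r,\s).
$$
There is a $\zeta>0$ such that, for every $\omega$ supported on admissible triples,
\be\label{compact}
\|u_\omega-ptP\|\le4\zeta\ \text{ and }\ I(\omega)\le\D+\zeta\quad\Longrightarrow\quad\E_{\omega t}(\ell-\bar\ell)^2\le v.
\ee
Otherwise, a limit of counterexamples with $\zeta\to0$ would have the form $p(a)\rho(r,\s|a)$, with $\rho$ $p$-minimal and $\E(\ell-\bar\ell)^2\ge v>W-V$. This contradicts Eq.~(\ref{split}).

\emph{The tables.} Let $\gamma=\frac12\min_bt(b)$. For each message $k$, we define random tables $T_0,T_1,\dots$, starting from the blank table. To pass from $T_j$ to $T_{j+1}$, draw a fresh $\vec b$ from $t^N$ and compute $\vec s=\vec s(k,\vec b)$. Then, independently for each $i$, overwrite the entry $s^i_{b^i}$ of the table by the answer $s^i$ with probability $\gamma/t(b^i)$. These processes do not involve $\vec a$.

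Given $\vec a$, consider the process with $k=k(\vec a)$ and let $\vec r=\vec r(\vec a)$. Let $\omega_j$ be the type of the triples $(a^i,r^i,\s^i)$ formed with $T_j$, and put
$$
u_j=u_{\omega_j},\qquad G_j=\sum_i\bar\ell(a^i,r^i,\s^i)=N\sum\ell\,u_j.
$$
Fix $0<\eta<1/2$. We say that there is an \emph{alarm} at time $j$ if $G_j\ge L+\eta x$ or $I(\omega_j)>\D+\zeta$.

\emph{Alarms are rare.} Fix a table and draw $\vec a$ from $p^N$. By Eq.~(\ref{feas}) and Markov's inequality, $\sum_i\hat\ell(a^i,\s^i)\ge L+\eta x$ has probability at most $e^{-L-\eta x}$. By the method of types~\cite{ck}, the empirical mutual information exceeds $\D+\zeta$ with probability at most $(N+1)^Ce^{-N(\D+\zeta)}$. There are at most $e^L\le e^{N\D}$ messages, and $\bar\ell\le\hat\ell$. A union bound over messages and times gives, for large $N$ and every $J$,
\be\label{rare}
\Pr(\text{alarm by time }J)\le2(J+1)e^{-\eta x}.
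\ee

\emph{One step.} Fix $\vec a$ and a table $T_j$ whose triples are admissible. For the fresh input $\vec b$, let $\tau$ be the type of the quadruples produced by the protocol. Let $\tau'$ be the type obtained if Bob answers from $T_j$ instead. Its mean over $\vec b$ is $u_j$. Overwriting one entry moves a mass $t(b^i)/N$ of $u_j$ from the old quadruple to the new one. Hence
\be\label{update}
\E[u_{j+1}|\vec b\,]=u_j+\gamma(\tau-\tau')=(1-\gamma)u_j+\gamma\tau-\gamma(\tau'-u_j).
\ee
If $\cal A$ holds for $(\vec a,\vec b)$, the new triples are admissible. Summing Eq.~(\ref{update}) against $N\ell$ then gives
\be\label{updateG}
\E[G_{j+1}|\vec b\,]=(1-\gamma)G_j+\gamma(\Lambda-Z),\qquad
Z=\sum_i\left[\ell(a^i,r^i,b^i,s^i_{b^i})-\bar\ell(a^i,r^i,\s^i)\right].
\ee
The entries in $Z$ are those of $T_j$. Whatever Bob's strategy, $Z$ is therefore a sum of independent, bounded, centered functions of the $b^i$, with variance $N\E_{\omega_jt}(\ell-\bar\ell)^2$.

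Let $z=(1-2\eta)x$, and let $j_0$ be a constant with $2(1-\gamma)^{j_0}\le\zeta$. The step from $j$ to $j+1$ is \emph{successful} if
\begin{enumerate}
\item $\cal A$ holds for $(\vec a,\vec b)$;
\item $\|\tau'-u_j\|\le\zeta$;
\item $Z\le z$, this being required only for $j\ge j_0$;
\item $\|u_{j+1}-\E[u_{j+1}|\vec b\,]\|\le C_1/\sqrt N$.
\end{enumerate}
Given $\vec b$, each component of $u_{j+1}$ has variance at most $1/N$. We choose $C_1$ so that the fourth condition has conditional probability at least $1/2$.

For large $N$, Eq.~(\ref{update}) shows that a successful step gives $\|u_{j+1}-ptP\|\le(1-\gamma)\|u_j-ptP\|+3\gamma\zeta$. If the first $j\ge j_0$ steps are successful, then $\|u_j-ptP\|\le4\zeta$. If, in addition, there is no alarm at time $j$, Eq.~(\ref{compact}) bounds the variance of $Z$ by $Nv$. Bernstein's inequality then gives
$$
\Pr(Z>z)\le\alpha\equiv\exp\left[-\frac{z^2}{2Nv+C_2z}\right]
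$$
for a constant $C_2$. By Hoeffding's inequality, the second condition fails with probability at most $Ce^{-cN}$, which is below $\alpha$ for large $N$.

Call $\vec a$ \emph{heavy} if $\Pr({\cal A}|\vec a)\ge4\alpha$. For a heavy $\vec a$, after any history of successful steps without an alarm, the next step is successful with probability at least $(4\alpha-2\alpha)/2=\alpha$.

\emph{Successful steps force an alarm.} If all steps are successful, then $G_{j_0}\ge-CN$ and, by Eq.~(\ref{updateG}),
$$
G_{j+1}\ge(1-\gamma)G_j+\gamma(L+2\eta x)-C\sqrt N\qquad(j\ge j_0).
$$
It follows that $G_j\ge L+2\eta x-C\sqrt N-CN(1-\gamma)^{j-j_0}$. As $\sqrt N=o(x)$, this is at least $L+\eta x$ at a deterministic time $J=O(\ln(N/x))$. Thus, for every heavy $\vec a$, an alarm occurs by time $J$ with probability at least $\alpha^J$. Comparing with Eq.~(\ref{rare}), we obtain
$$
p^N(\vec a\text{ is heavy})\le2(J+1)e^{-\eta x}\alpha^{-J}.
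$$
Since $(J+1)\ln(1/\alpha)=O\big((x^2/N)\ln(N/x)\big)=o(x)$, the right-hand side is at most $\alpha$ for large $N$. Hence $\Pr({\cal A})\le5\alpha$. As $\eta$ is arbitrary and $\zeta$ does not depend on it, the lemma follows. $\square$

\section{Protocols attaining the bound in Theorem 2}\label{appC}

We may assume $\Sigma\equiv\Sigma(p,t)>0$, that is, $W>0$. Fix $\sigma>0$ and $\kappa>1$ with $\kappa^2\sigma<\Sigma$. Let $\ell_0$ be a score of variance $W$, and let $\rho$ be a $p$-minimal HV-box with $\Var(\imath)=V$. In this appendix, $a$ ranges over the support of $p$. Define
$$
f=-\frac{\ell_0-\D}{\sqrt W},\qquad h=\frac{\ell_0-\imath}{\sqrt{W-V}},
$$
with $h=0$ if $W=V$. Here $f$ is a function of $(a,r,b,s)$ and $h$ of $(a,r,b,\s)$. By Eq.~(\ref{split}) and Lemma~1,
\be\label{fh}
\E[f|a,b]=\E[h|a,b]=0,\qquad\E[h\imath]=0,\qquad\E f^2\le1,\qquad\E h^2\le1.
\ee

\emph{A cheaper box.} Let $\Delta(r,s|a,b)=\sum_{\s:s_b=s}\rho(r,\s|a)(f-h)$. Since $\ell_0$ minimizes the variance over a convex set, ${\rm Cov}(\ell,\ell_0)\ge W$ for every score $\ell$. With Eq.~(\ref{split}), this gives $\E[\ell f]\le-\sqrt W$ and $\E[\ell h]\ge\sqrt{W-V}$. Therefore,
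\be\label{dir}
\langle\ell,\Delta\rangle\le-\Sigma\quad\text{for every score }\ell.
\ee
Let us check that $P+\theta\Delta\in\cal B$ for small $\theta>0$. The function $\Delta$ vanishes outside $\Omega$, and $\sum_{r,s}\Delta=0$. Take any $\phi(a,r,b)$ with $\sum_bt(b)\phi(a,r,b)=0$. Then $\langle\phi,\cdot\rangle$ vanishes on $\cal B$, so $\ell_0+\lambda(\phi-\E[\phi|a,b])$ is a score for every real $\lambda$. Equation~(\ref{dir}) forces $\langle\phi,\Delta\rangle=0$. Hence $\sum_s\Delta(r,s|a,b)$ does not depend on $b$, as required.

At a relative interior point, the directional derivative of a convex function is the supremum of the slopes of its supporting affine functions (Theorem~23.4 in Ref.~\cite{rock}). By Lemma~1 and Eq.~(\ref{dir}), there are thus a $\theta>0$ and a $\rho'\in{\cal V}(P+\theta\Delta)$ with $I_p(\rho')\le\D-\kappa^2\sigma\theta$. Let $q'=\sum_ap(a)\rho'_a$, and put
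$$
\delta=\frac g{N\sigma},\qquad\rho^\delta=\rho+\frac\delta\theta(\rho'-\rho),\qquad q^\delta=q+\frac\delta\theta(q'-q).
$$
Note that $\delta\to0$ and $N\delta^2\to\infty$. The protocol is that of Lemma~2 with $\rho^\delta$, $q_b=q^\delta$ and $L=N\D-g$. The joint convexity of the relative entropy gives
\be\label{dbound}
D(\rho^\delta_a\|q^\delta)\le\D+\delta\,d(a),\qquad\E\,d\le-\kappa^2\sigma,
\ee
where $d(a)=[D(\rho'_a\|q')-\D]/\theta$.

\emph{The overlap.} Fix inputs $(\vec a,\vec b)$ of joint type $\pi$, and let $\E_\pi$ denote the expectation under $\pi(a,b)\rho(r,\s|a)$. Suppose that
\be\label{open}
\E_\pi f^2<\kappa,\qquad\E_\pi h^2<\kappa,\qquad\E_\pi[d+h\imath]<-\kappa\sigma.
\ee
By Eqs.~(\ref{fh}) and~(\ref{dbound}), these conditions hold in a neighborhood of $\pi=pt$. We compare both the protocol and the target with
$$
\mu(r,\s|a,b)=\rho^\delta(r,\s|a)+\delta\,\rho(r,\s|a)\,h(a,r,b,\s).
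$$
For small $\delta$, this is a conditional probability with $\mu\le2\rho^\delta$. By the definition of $\Delta$, its marginal on $(r,s_b)$ is $P(1+\delta f)$. Under $\mu^N=\prod_i\mu(r^i,\s^i|a^i,b^i)$, consider the following sums of independent terms, each evaluated at the $i$th copy:
$$
S_1=\sum_i\ln\frac\mu{\rho^\delta},\qquad S_2=\sum_i\ln(1+\delta f),\qquad{\cal I}=\sum_i\ln\frac{\rho^\delta_{a^i}(\s^i)}{q^\delta(\s^i)}.
$$

The ratio $\mu/\rho^\delta$ is $1+\delta h+O(\delta^2)$ on the support of $\rho$ and $1$ elsewhere. Expanding the relative entropies to second order, we find that $S_1$ and $S_2$ have means $\frac12N\delta^2\E_\pi h^2$ and $\frac12N\delta^2\E_\pi f^2$, up to $O(N\delta^3)$. Their variances are $O(N\delta^2)$.

On the support of $\rho$, we have $\ln(\rho_a^\delta/q^\delta)=\imath+O(\delta)$. Thus, Eq.~(\ref{dbound}) bounds the mean of $\cal I$ by
$$
N\D+N\delta\,\E_\pi[d+h\imath]+O(N\delta^2)\le N\D-\kappa g+o(g).
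$$
The variance of $\cal I$ is $O(N)$, because $\mu\le2\rho^\delta$, the ratio $\rho_a^\delta/q^\delta$ is bounded above, and $\xi\ln^2\xi$ is bounded for bounded $\xi>0$.

Let $\Gamma=\kappa^2N\delta^2/2$. By Chebyshev's inequality, the event $\{S_1\le\Gamma,\ S_2\le\Gamma,\ {\cal I}\le L\}$ has $\mu^N$-probability at least $1/2$ for large $N$, uniformly under conditions~(\ref{open}). Restrict $\mu^N$ to this event, and let $\tilde\mu$ be the induced measure on $(\vec r,\vec s)$, where $s^i=s^i_{b^i}$. The bounds on $S_1$ and $\cal I$, with Lemma~2, give $Q\ge e^{-\Gamma}\tilde\mu/3$. The bound on $S_2$, which is a function of $(\vec r,\vec s)$, gives $P^N\ge e^{-\Gamma}\tilde\mu$. Hence
\be\label{ach}
F(\vec a,\vec b)\ge\frac16\exp\left[-\frac{\kappa^2g^2}{2N\sigma^2}\right].
\ee
Inputs drawn from $p^Nt^N$ satisfy conditions~(\ref{open}) with probability tending to one. Thus, the upper limit in Eq.~(\ref{main}) is at most $\kappa^2/(2\sigma^2)$. Letting $\kappa\to1$ and $\sigma\to\Sigma$ completes the proof. $\square$

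\section{Protocols attaining the bound in Theorem 3}\label{appD}

We may assume $\Sigma_*>0$. Let $(p,\rho)$ be as in Definition~2, and fix $\sigma>0$ and $\kappa>1$ with $\kappa^2\sigma<\Sigma_*$. We show that every distribution $\pi_0(a,b)$ has a neighborhood in which one sequence of protocols satisfies Eq.~(\ref{ach}) for all input types, for large $N$. Finitely many such neighborhoods cover the simplex. If the parties choose one of the corresponding protocols uniformly with their shared randomness, the overlap decreases at most by a constant factor, and the theorem follows.

First, let $\pi_0=p\,t_0$, where $t_0$ may have zeros. Put $t=(1-\eta)t_0+\eta/M$ and use the construction of Appendix~\ref{appC} for $(p,t)$ and $\rho$. For inputs with $p(a)=0$, set $\rho'=\rho$, $f=h=0$ and $d(a)=2/\theta$. Since $q^\delta\ge(1-\delta/\theta)q$, Eq.~(\ref{kkt}) shows that $\rho_a^\delta/q^\delta$ is bounded and that Eq.~(\ref{dbound}) holds for these inputs too. Thus, conditions~(\ref{open}) still imply Eq.~(\ref{ach}).

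From $t_0\le t/(1-\eta)$, both $\E_{\pi_0}f^2$ and $\E_{\pi_0}h^2$ are at most $1/(1-\eta)$. By Eq.~(\ref{fh}) and the Cauchy--Schwarz inequality,
$$
|\E_{\pi_0}[h\imath]|=\big|\E[(t_0/t-1)h\imath]\big|\le\sqrt{\frac\eta{1-\eta}}\,\max|\imath|,
$$
where the maximum is over the support of $p\rho$ and does not depend on $t$. For small $\eta$, conditions~(\ref{open}) therefore hold at $\pi_0$, and hence in a neighborhood of it.

Now let $\pi_0$ not be of this form. Put $q_b=\sum_a\pi_0(a|b)\rho_a$, or $q_b=q$ if $\pi_0(b)=0$. Then
$$
\sum_{a,b}\pi_0(a,b)D(\rho_a\|q_b)=\sum_a\pi_0(a)D(\rho_a\|q)-\sum_b\pi_0(b)D(q_b\|q)\le\D.
$$
Equality would require that $\pi_0$ uses only inputs $a$ with equality in Eq.~(\ref{kkt}), and that $q_b=q$ for all $b$. Linear independence would then give $\pi_0(a|b)=p(a)$ whenever $\pi_0(b)>0$, which is excluded. So the inequality is strict.

Replace $q_b$ by $(1-\eta)q_b+\eta q$ with a small $\eta>0$. All the relative entropies $D(\rho_a\|q_b)$ are now finite, and $\sum_{a,b}\pi(a,b)D(\rho_a\|q_b)\le\D-c$ for every $\pi$ in a neighborhood of $\pi_0$. Apply Lemma~2 with $\rho$, these $q_b$ and $L=N\D-g$. By Chebyshev's inequality, Bob's guess is correct with probability tending to one, uniformly over inputs with type in this neighborhood. As $\rho\in{\cal V}(P)$, the overlap tends to one there, which implies Eq.~(\ref{ach}). $\square$

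\begin{thebibliography}{99}
\bibitem{bell} J. S. Bell, Physics {\bf 1}, 195 (1964).
\bibitem{bct} G. Brassard, R. Cleve, and A. Tapp, Phys. Rev. Lett. {\bf 83}, 1874 (1999).
\bibitem{pironio} S. Pironio, Phys. Rev. A {\bf 68}, 062102 (2003).
\bibitem{mw} A. Montina and S. Wolf, \emph{Information-based measure of nonlocality}, arXiv:1312.6290.
\bibitem{yga} M. H. Yassaee, A. Gohari, and M. R. Aref, \emph{Channel simulation via interactive communications}, arXiv:1203.3217.
\bibitem{chen} K.-S. Chen, G. N. M. Tabia, B.-A. Tsai, S. Kumari, and Y.-C. Liang, \emph{Bounding two-way average communication cost of simulating quantum correlations}, arXiv:2610.04648.
\bibitem{cao} M. X. Cao, N. Ramakrishnan, M. Berta, and M. Tomamichel, IEEE Trans. Inf. Theory {\bf 70}, 6780 (2024).
\bibitem{oufkir} A. Oufkir, M. X. Cao, H.-C. Cheng, and M. Berta, \emph{Exponents for shared randomness-assisted channel simulation}, arXiv:2410.07051.
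\bibitem{sw} S. M. Sriramu and A. B. Wagner, \emph{Optimal redundancy in exact channel synthesis}, Proc. IEEE ISIT (2024), p. 1913.
\bibitem{fsw} G. Flamich, S. M. Sriramu, and A. B. Wagner, \emph{The redundancy of non-singular channel simulation}, Proc. IEEE ISIT (2025).
\bibitem{li26} C. T. Li, \emph{The optimal constant for one-shot channel simulation and strong functional representation lemma}, arXiv:2611.13397.
\bibitem{suruga} D. Suruga, \emph{The exact communication threshold for parallel repetition}, arXiv:2611.01339.
\bibitem{oohama} Y. Oohama, \emph{Exponent function for source coding with side information at the decoder at rates below the rate distortion function}, arXiv:1601.05650.
\bibitem{watanabe} S. Watanabe, \emph{Tight exponential strong converses for lossy source coding with side-information and distributed function computation}, arXiv:2504.16380.
\bibitem{zhou} L. Zhou, \emph{Exact second-order asymptotics for the discrete Wyner--Ziv problem}, arXiv:2610.11998.
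\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory}, 2nd ed. (Cambridge University Press, 2011).
\bibitem{mwdual} A. Montina and S. Wolf, Phys. Rev. A {\bf 90}, 012309 (2014).
\bibitem{lg} C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory {\bf 64}, 6967 (2018).
\bibitem{la} C. T. Li and V. Anantharam, IEEE Trans. Inf. Theory {\bf 67}, 2624 (2021).
\bibitem{bchkp} J. Barrett, D. Collins, L. Hardy, A. Kent, and S. Popescu, Phys. Rev. A {\bf 66}, 042111 (2002).
\bibitem{feige} U. Feige, \emph{On the success probability of the two provers in one-round proof systems}, Proc. Structure in Complexity Theory (1991).
\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien, \emph{SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives}, Proc. NIPS (2014).
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis} (Princeton University Press, 1970).
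\end{thebibliography}

\end{document}
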